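# Linearized Alternating Direction Method with Penalization: A Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The linearized alternating direction method with penalization (LADMP) of Wang, Liu, Song and Su is designed for linearly constrained nonconvex and nonsmooth problems. Their main theorem asserts that its limit points are KKT points. We show that this is false as printed, and give a short proof once two conditions used tacitly in the original argument are stated. The KKT residuals of the penalized subproblems must tend to zero, and the subdifferentials must satisfy a closedness condition. The first condition is enforced by a stopping test that is reached in finitely many steps. The second holds for convex, continuous and $\ell_0$ objectives. Neither can be omitted. The proof rests on one observation: the updates of the auxiliary variable and the multiplier together halve a squared residual. It applies to proper, lower semicontinuous objectives that are bounded below, allows all the original parameter choices, and needs no Kurdyka-Łojasiewicz property, coercivity or bounded inner iterates.

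## 1 Introduction

Sparse representation, image denoising and many related tasks lead to nonconvex and nonsmooth (NCNS) programs of the form

$$\min_{x_1,\dots,x_n}\ \Psi(X)=\sum_{i=1}^n f_i(x_i),\quad\text{s.t. }\sum_{i=1}^n A_ix_i=c, \tag{1}$$

where $X=(x_1,\dots,x_n)$ lies in a Euclidean space, the $A_i$ are arbitrary linear maps, and the $f_i$ are proper, lower semicontinuous and bounded below.

For convex problems, the alternating direction method (ADM) and its linearized version (LADM) are standard tools (Boyd et al. 2011; Lin, Liu, and Su 2011). For the NCNS case, Wang et al. (2016) proposed LADMP, which introduces an auxiliary variable and applies LADM to a sequence of increasingly penalized problems. Their main result, Theorem 4, says that limit points of the outer sequence are KKT points. Its proof passes through a descent estimate and a subgradient bound, both stated without proof, and then a finite-length argument based on the Kurdyka-Łojasiewicz (KL) property.

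Other analyses of nonconvex ADM obtain stationarity without the KL property. The closest to ours is Theorem 1 of Li and Pong (2015), which offsets the ascent caused by the multiplier against two consecutive primal steps; see also Jiang et al. (2019) and Boţ and Nguyen (2020). Sun and Sun (2023) analyze a two-level method similar to LADMP, with no proximal term on the auxiliary variable. Themelis and Patrinos (2020) treat ADM without proximal terms through the Douglas-Rachford envelope. Recently, Lin et al. (2026) controlled the multiplier ascent for two nonsmooth blocks and a fixed penalty, under subtransversality and prox-regularity assumptions.

In this paper we do not estimate the multiplier ascent at all. We treat the auxiliary and multiplier updates as a single step, which leaves the penalized objective unchanged and halves a squared residual. Termination of the inner loop then follows from one chain of inequalities.

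The printed theorem cannot be proved verbatim, because it fails even for a strongly convex quadratic objective. The original proof derives the KKT relations for the limit of an infinite inner loop, and then asserts them at a limit point of the outer loop. This presumes that the stopped inner loops are asymptotically stationary in every variable, and that subgradient relations survive the outer limit. Our Theorem 4 proves the KKT conclusion under these two conditions, and Section 4 shows that it fails without either one. For the unmodified stopping test we prove termination and, if the multipliers are bounded, that limit points satisfy the constraints. We neither use nor reprove convergence of the whole inner sequence (Theorem 2 of Wang et al.).

## 2 Preliminaries

We first consider two blocks, with $X=(x,y)$:

$$\min_{x,y}\ \Psi(X)=f(x)+g(y),\quad\text{s.t. }Ax+By=c. \tag{2}$$

### 2.1 ADM and LADM for Nonconvex Optimization

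ADM minimizes an augmented Lagrangian one block at a time and then updates the multiplier. LADM replaces the minimizations by proximal gradient steps. When the last, smooth block carries a proximal term, the usual proof needs five ingredients besides descent in the nonsmooth blocks (Li and Pong 2015):

1. a descent estimate for the last block;
2. a formula for the ascent in the multiplier step;
3. a bound on that step, found by subtracting the optimality conditions of two successive iterations;
4. a memory term or shifted summation that absorbs the earlier iteration;
5. a separate argument that the resulting potential is bounded below.

The two one-step estimates of Lemma 1 replace all five. The subgradient bound for the potential and the KL argument of Wang et al. (2016) are not needed.

Several of our ingredients are known. Adding a squared dual residual to an augmented Lagrangian goes back to Di Pillo and Grippo (1979). Along the iterates, our potential is that of Wang et al. up to constant weights. Our sandwich estimate is akin to Proposition 3.3 of Themelis and Patrinos (2020). Pairing an objective with a contracting error is familiar from error-feedback methods (Richtárik, Sokolov, and Fatkhullin 2021). The outer limit is the classical quadratic penalty argument (Nocedal and Wright 2006, Chapter 17). Our contribution is to derive the descent of LADMP from a contraction.

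### 2.2 Notations and Assumptions

The algorithm has parameters $\mu_k,\beta_k>0$ and $\eta_k^1,\eta_k^2,\eta_k^3\ge0$. We assume the following.

**(A1)** $f$ and $g$ are proper, lower semicontinuous and bounded below.

**(A2)** $\eta_k^1>\beta_k\|A\|^2$, $\ \eta_k^2>\beta_k\|B\|^2$ and $\beta_k\ge 8(\eta_k^3+2\mu_k)$.

Both follow from the assumptions of Wang et al. (2016). In particular, their condition on $\beta_k$ gives
$$\beta_k\eta_k^3>4(\eta_k^3+2\mu_k)^2+4(\eta_k^3)^2\ge 8\eta_k^3(\eta_k^3+2\mu_k).$$

We write $\partial$ for the limiting subdifferential. Thus $\xi\in\partial f(x)$ means that $f(x)<\infty$ and $(x,f(x),\xi)$ is a limit of triples $(x_j,f(x_j),\xi_j)$ with $f(x_j+h)\ge f(x_j)+\langle\xi_j,h\rangle+o(\|h\|)$. We use two elementary facts (Rockafellar and Wets 1998, Theorem 10.1 and Proposition 8.7).

**(S1)** If $x$ minimizes $f+\frac\eta2\|\cdot-u\|^2$, then $\eta(u-x)\in\partial f(x)$.

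**(S2)** If $\xi_j\in\partial f(x_j)$, $(x_j,\xi_j)\to(x,\xi)$ and $f(x_j)\to f(x)<\infty$, then $\xi\in\partial f(x)$.

For a sequence $(x_k,y_k)\to(x^*,y^*)$, the closedness condition is:

**(C)** Either $\partial f$ has a closed graph or $f(x_k)\to f(x^*)<\infty$, and likewise for $g$.

The graph is closed for convex functions satisfying (A1) and for continuous real-valued functions. It is also closed for $\|\cdot\|_0$, whose subdifferential at $x$ is $\{\xi:\xi_ix_i=0\text{ for all }i\}$. So (C) is automatic in both applications of Wang et al.

## 3 LADMP for NCNS Problem

With an auxiliary variable $z=(z_1,z_2)$, problem (2) is equivalent to

$$\min_{X,z}\ \Psi(X),\quad\text{s.t. }\tilde Ax+\tilde By+Tz=\tilde c,\quad Rz=0, \tag{3}$$

where $\tilde Ax=(Ax,0)$, $\tilde By=(0,By)$, $\tilde c=(c,0)$, $Tz=(z_1,-z_2)$ and $Rz=z_1-z_2$. Note that $T=T^*=T^{-1}$ and $RR^*=2I$. A point $w=(x,y,z,p)$ is a *KKT point* of (3) if it satisfies both constraints and, for some $\lambda$,
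$$-\tilde A^*p\in\partial f(x),\qquad -\tilde B^*p\in\partial g(y),\qquad Tp+R^*\lambda=0 .$$

### 3.1 The Algorithm

Fix a starting point $w_0$, numbers $\mu_0>0$ and $\nu>1$, and positive tolerances $\tau_k\to0$. Stage $k\ge1$ sets $\mu_k=\nu^k\mu_0$ and treats the problem

$$\min_{X,z}\ \Psi(X)+\frac{\mu_k}2\|Rz\|^2,\quad\text{s.t. }\tilde Ax+\tilde By+Tz=\tilde c. \tag{4}$$

Within a stage we drop the index $k$. Put
$$Q=\mu R^*R,\qquad \zeta(X)=(c-Ax,\,By),\qquad d=z-\zeta(X).$$
Then $0\preceq Q\preceq2\mu I$ and $\tilde Ax+\tilde By+Tz-\tilde c=Td$. The augmented Lagrangian of (4) is therefore
$$L(w)=\Psi(X)+\tfrac12\langle Qz,z\rangle+\langle Tp,d\rangle+\tfrac\beta2\|d\|^2 .$$
We attach three residuals to each point $w$:
$$s=\beta d,\qquad e=Tp+Qz,\qquad r=e+s=\nabla_zL(w).$$

Starting from $w^0=w_{k-1}$, the stage iterates

$$\begin{aligned}
x^{l+1}&\in\arg\min_x\ f(x)+\tfrac{\eta^1}2\|x-u^l\|^2, & u^l&=x^l-\tilde A^*(p^l+Ts^l)/\eta^1,\\
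y^{l+1}&\in\arg\min_y\ g(y)+\tfrac{\eta^2}2\|y-v^l\|^2, & v^l&=y^l-\tilde B^*(p^l+Ts^l)/\eta^2,\\
z^{l+1}&=\arg\min_z\ L(X^{l+1},z,p^l)+\tfrac{\eta^3}2\|z-z^l\|^2,\\
p^{l+1}&=p^l+Ts^{l+1}.
\end{aligned}\tag{5}$$

The minimizers exist by (A1). This is the iteration of Wang et al. They use $x^{l+1}$ in forming $v^l$, which gives the same vector because $\tilde B^*\tilde A=0$.

The output $w_k$ is the first new iterate that passes a stopping test. The original test is

$$\|\nabla_zL(w^{l+1})\|\le\tau_k. \tag{6}$$

It does not measure stationarity in $x$ or $y$. The corrected test uses the whole KKT residual of (4),
$$\rho_k(w)=\operatorname{dist}(-\tilde A^*p,\partial f(x))+\operatorname{dist}(-\tilde B^*p,\partial g(y))+\|e\|+\|s\|,$$
and reads

$$\rho_k(w^{l+1})\le\tau_k. \tag{7}$$

Since $r=e+s$, test (7) implies test (6). Sun and Sun (2023) likewise test every block.

### 3.2 Convergence Analysis of LADMP

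We first show that both tests are reached, and then pass to the outer limit.

**Accessibility of the Stopping Criterion.** Fix a stage and define
$$P(X)=\Psi(X)+\tfrac\mu2\|Ax+By-c\|^2,\qquad V(w)=\|r\|^2+4\|e\|^2,\qquad \Phi(w)=2\beta L(w)+5\|e\|^2 .$$
Let $\hat w^l=(X^{l+1},z^l,p^l)$ be the point reached after the $x$- and $y$-updates.

**Lemma 1** *Under (A1) and (A2), the following hold.*

1. *(Sandwich)* $\ 2\beta P(X)+\frac34V(w)\le\Phi(w)\le2\beta P(X)+V(w)$ *for every $w$.*
2. *(Contraction)* $\ V(w^{l+1})\le\frac12V(\hat w^l)$ *for every $l\ge0$.*

**Proof** Since $R(z-d)=c-Ax-By$, we have $P=\Psi+\frac12\langle Q(z-d),z-d\rangle$. Expanding gives
$$L=P+\langle e,d\rangle+\tfrac\beta2\|d\|^2-\tfrac12\langle Qd,d\rangle,\qquad\text{so}\qquad \Phi=2\beta P+V-\tfrac1\beta\langle Qs,s\rangle .$$
By (A2), $0\le\frac1\beta\langle Qs,s\rangle\le\frac18\|r-e\|^2\le\frac14V$. This proves the first claim.

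For the second, let $r,e$ be the residuals at $\hat w^l$, and let $r^+,e^+,s^+$ be those at $w^{l+1}$. Write $a=z^{l+1}-z^l$ and $\eta=\eta^3$. The function $L$ is quadratic in $z$ with Hessian $\beta I+Q$, so the $z$-update says
$$r+(\beta I+Q+\eta I)a=0,\qquad\text{whence }\|a\|\le\|r\|/\beta .$$
From $s^+=r-e+\beta a$ and $e^+=e+s^++Qa$ we get
$$e^+=-\eta a,\qquad r^+=-e-(Q+2\eta I)a .$$
By (A2), $\|e^+\|\le\frac18\|r\|$ and $\|r^+\|\le\|e\|+\frac14\|r\|$. Hence
$$V(w^{l+1})\le2\|e\|^2+\tfrac18\|r\|^2+\tfrac1{16}\|r\|^2\le\tfrac12V(\hat w^l).\qquad\blacksquare$$

**Theorem 2** *Under (A1) and (A2), iteration (5) satisfies $\rho_k(w^l)\to0$ as $l\to\infty$, from any starting point. In particular, each of the tests (6) and (7) is passed after finitely many steps.*

**Proof** Let $\Delta x=x^{l+1}-x^l$. Comparing $x^{l+1}$ with $x^l$ in the first subproblem gives
$$f(x^{l+1})+\langle \tilde A^*(p^l+Ts^l),\Delta x\rangle+\tfrac{\eta^1}2\|\Delta x\|^2\le f(x^l).$$
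The smooth part of $L$ changes by this inner product plus $\frac\beta2\|A\Delta x\|^2$. So the $x$-update lowers $L$ by at least $\frac12(\eta^1-\beta\|A\|^2)\|\Delta x\|^2$. The same reasoning applies to $y$, and neither update changes $e$. Put
$$\delta=\beta\min\{\eta^1-\beta\|A\|^2,\ \eta^2-\beta\|B\|^2\}>0 .$$
Together with Lemma 1, this gives

$$\Phi(w^l)-\delta\|X^{l+1}-X^l\|^2\ \ge\ \Phi(\hat w^l)\ \ge\ 2\beta P(X^{l+1})+\tfrac32V(w^{l+1})\ \ge\ \Phi(w^{l+1})+\tfrac12V(w^{l+1}). \tag{8}$$

Now $\Phi(w^1)$ is finite, and $\Phi\ge2\beta\inf\Psi$ by the sandwich. Summing (8) shows that $X^{l+1}-X^l\to0$ and $V(w^l)\to0$, so $e^l\to0$ and $s^l\to0$. By (S1), the vector $\xi^{l+1}=\eta^1(u^l-x^{l+1})$ lies in $\partial f(x^{l+1})$, and

$$\xi^{l+1}+\tilde A^*p^{l+1}=\tilde A^*T(s^{l+1}-s^l)-\eta^1(x^{l+1}-x^l)\to0. \tag{9}$$

The same computation applies to $g$. ∎

**Remark 3** If the inner loop is never stopped, each of its limit points $\bar w$ satisfies $\rho_k(\bar w)=0$. Indeed, let $w^{l+1}\to\bar w$ along a subsequence. By (9), $u^l$ converges along it. Comparing $x^{l+1}$ with $\bar x$ in the first subproblem then gives $\limsup f(x^{l+1})\le f(\bar x)$. These values are bounded above by (8), so lower semicontinuity gives $f(x^{l+1})\to f(\bar x)<\infty$. Now apply (S2) to (9), and argue likewise for $g$.

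**Main Convergence Theorem of LADMP.** Part (a) below covers stages stopped by (7). By Remark 3, it also covers the idealization in the original proof, where $w_k$ is the limit of the inner loop.

**Theorem 4** *Assume (A1) and (A2), and let the outputs $w_k$ converge to $w^*$ along a subsequence.*

*(a) If $\rho_k(w_k)\to0$ and (C) holds along this subsequence, then $w^*$ is a KKT point of problem (3).*

*(b) If the stages are stopped by (6) and the computed multipliers are bounded uniformly over all stages, then $w^*$ satisfies both constraints of (3).*

**Proof** All limits are taken along the subsequence. Let $s_k,e_k,r_k$ be the stage-$k$ residuals at $w_k$. In case (a), $s_k\to0$ and $e_k\to0$. In case (b), $Ts_k$ is a difference of two multipliers and $r_k\to0$, so $s_k$ and $e_k$ are bounded. Since $RR^*=2I$ and $\beta_k\ge16\mu_k\to\infty$, in both cases
$$z_k-\zeta(X_k)=\frac{s_k}{\beta_k}\to0,\qquad Rz_k=\frac{R(e_k-Tp_k)}{2\mu_k}\to0 .$$
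Thus $w^*$ satisfies both constraints, which proves (b).

In case (a), the second formula also gives $\mu_kRz_k\to\lambda:=-\frac12RTp^*$. Hence $Tp^*+R^*\lambda=\lim e_k=0$. Finally, there are $\xi_k\in\partial f(x_k)$ with $\xi_k\to-\tilde A^*p^*$. By (C) and (S2), $-\tilde A^*p^*\in\partial f(x^*)$. Likewise $-\tilde B^*p^*\in\partial g(y^*)$. ∎

Condition (C) enters only in the last step. Without it, part (a) still holds with $\partial f$ and $\partial g$ replaced by their graph closures.

### 3.3 Extension to Multi-block Problem

For problem (1), LADMP uses $\tilde A_ix_i=(A_ix_i,0)$ for $i<n$ and $\tilde A_nx_n=(0,A_nx_n)$, and updates the blocks in turn. Assume (A1) for each $f_i$, a proximal parameter larger than $\beta_k\|A_i\|^2$ for block $i$, and the bound on $\beta_k$ in (A2). Set
$$\zeta(X)=\Big(c-\sum_{i<n}A_ix_i,\ A_nx_n\Big).$$
Then $R\zeta(X)=c-\sum_iA_ix_i$, which is all that Lemma 1 uses about $\zeta$. Each block update lowers $L$ as before, so (8) holds. In (9), $s^l$ is replaced by the value of $s$ just before block $i$ is updated, which differs from $s^l$ by $O(\|X^{l+1}-X^l\|)$. Theorems 2 and 4 therefore hold for any $n$, with one distance term in $\rho_k$ and one instance of (C) per block.

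### 3.4 Discussion of Implementation Details

The corrected test needs no description of the subdifferentials. One may replace the two distances in (7) by their upper bounds
$$\|\eta^1(u^l-x^{l+1})+\tilde A^*p^{l+1}\|,\qquad\|\eta^2(v^l-y^{l+1})+\tilde B^*p^{l+1}\|.$$
These tend to zero by (9). The resulting test is therefore reached in finitely many steps, and it implies (7).

## 4 Counterexamples

We show that neither condition in Theorem 4(a) can be dropped. Both examples have $x=(t,\theta)\in\mathbb R^2$, $y\in\mathbb R$ and $g(y)=y^2$. Both satisfy the standing assumptions of Wang et al. (2016). The objectives are lower semicontinuous, bounded below, coercive and semialgebraic, hence KL (Bolte, Sabach, and Teboulle 2014). A KKT point exists, and the iterates are uniformly bounded.

### 4.1 The Original Stopping Test

Let $f(t,\theta)=t^2+\theta^2$, with the constraint $\theta+y=0$. Condition (C) holds, and every KKT point has $t=0$. Take any parameters satisfying (A2) and any tolerances. Start from $t=1$, with all other coordinates of $w_0$ equal to zero.

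Under (5), the variables $\theta,y,z,p$ stay zero, and each step divides $t$ by $1+2/\eta_k^1$. Thus $\nabla_zL=0$ at every iterate, and test (6) ends each stage after one step. Since $\eta_k^1>\beta_k\ge16\mu_0\nu^k$,
$$\lim_{k\to\infty}t_k=\prod_{k\ge1}\Big(1+\frac2{\eta_k^1}\Big)^{-1}\ge\exp\Big(-\frac1{8\mu_0(\nu-1)}\Big)>0 .$$
The outputs converge to a point that is not a KKT point. So Theorem 4 of Wang et al. fails on this problem for every admissible choice of parameters.

### 4.2 The Closedness Condition

De Marchi et al. (2023) point out that augmented Lagrangian methods with discontinuous objectives need a condition such as (C). We show that LADMP needs one even if every stage is run to its limit.

Take the constraint $\theta=0$, so that $B=0$, and let
$$f(t,\theta)=\begin{cases}t^2+\frac12\theta^2-\theta,&\theta\ne0,\\ t^2+\min\{t-1,0\},&\theta=0.\end{cases}$$
Its minimum $-\frac54$ is attained at the feasible point $(-\frac12,0)$, which gives a KKT point. Choose
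$$\mu_k=(3/2)^k,\qquad\eta_k^3=\mu_k,\qquad\beta_k=50\mu_k,\qquad\eta_k^1=\eta_k^2=\beta_k+\beta_k^2 .$$
These satisfy the original parameter conditions and give $\delta=\beta_k^3$ in (8). Put $\theta_k=1/(1+\mu_k)$. Solving $\rho_k(w)=0$ with $\theta\neq0$ gives exactly one point,
$$w_k:\qquad x=(0,\theta_k),\quad y=0,\quad z=(-\theta_k,0),\quad p=\mu_k\theta_k(1,1).$$
We claim that stage $k$, started at $w_{k-1}$, converges to $w_k$.

*The iterates avoid the line $\theta=0$.* At the start, $s=0$ and $e=\frac12\mu_{k-1}\theta_{k-1}(-1,1)$, so $V\le\frac52$. Off the line,
$$P=t^2+y^2+\frac{\theta^2}{2\theta_k}-\theta .$$
Since $\theta_{k-1}\le\frac32\theta_k$, initially $P\le-\theta_{k-1}/4$. Also $\mu_k\theta_{k-1}\ge\frac34$. The sandwich and (8) now give
$$-3\beta_k\le\Phi(w^l)\le\Phi(w^0)\le-\tfrac{75}4+\tfrac52<-10 .$$
An iterate off the line has $-2\beta_k\theta\le2\beta_kP\le\Phi$, hence $\theta\ge5/\beta_k$. By (8), each step satisfies $\|X^{l+1}-X^l\|\le\sqrt3/\beta_k$, so it cannot reach the line. By induction, $\theta\ge5/\beta_k$ throughout the stage.

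*The iterates are bounded and converge.* Every iterate has $-\theta_k/2\le P\le0$. This gives $t^2+y^2\le\theta_k/2$, $\ \theta\le2\theta_k$ and $\frac34V\le\beta_k\theta_k\le50$. Moreover $\|Q\zeta(X)\|=\sqrt2\mu_k\theta\le2\sqrt2$. Hence $X$, $z=\zeta(X)+s/\beta_k$ and $Tp=e-Q\zeta(X)-Qs/\beta_k$ are bounded uniformly in $k$ and $l$. By Remark 3, the only limit point of stage $k$ is $w_k$. This proves the claim.

*The outer limit is not a KKT point.* The points $w_k$ converge, with $x^*=(0,0)$ and $f(x^*)=-1$. Points near $x^*$ at which $f$ is near $-1$ lie on the line $\theta=0$, where $f=t^2+t-1$. So every element of $\partial f(x^*)$ has first coordinate $1$. But $\tilde A^*p$ has first coordinate $0$ for every $p$, so no multiplier makes $x^*$ stationary.

## 5 Conclusion

Under (A1) and (A2), the auxiliary and multiplier updates of LADMP halve a squared residual, and the potential equals a multiple of the penalized objective plus a quantity comparable to that residual. These two facts make the inner loop terminate, for any number of blocks. If the stopping test measures the whole KKT residual, every limit point at which (C) holds is a KKT point. With the original test, or without (C), that conclusion can fail.
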